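# Learning to Rank under Strategic Corruption: Optimal Regret in Every Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

A learner ranks $N$ agents for $T$ periods, and each agent can buy a budget with which to inflate his noisy reward signals. Li, Feng and Chen proved that Experiment-Then-Commit has regret $\mathcal O(\min\{N\log T,N^3\})$ at one approximate equilibrium of this game. For every $N\ge 8$ and every $T$, we construct a policy under which an exact Nash equilibrium exists and *every* Nash equilibrium has regret $\mathcal O(N)$. This order is optimal. The policy does not know the reward function, the manipulation cost or the noise level. It is randomized, and it can be made deterministic whenever the noise has a density of bounded variation.

The policy reads each agent's inflation as reviews of seven competitors, scores the reviews against one audit period, and aggregates them so that no agent's reviews affect the law of his own committed position. A change of policy is necessary: for fixed $N$ and strictly supermodular rewards, every exact equilibrium of Experiment-Then-Commit has regret linear in $T$.

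*Key words:* learning to rank, strategic manipulation, Nash equilibrium, impartial ranking, scoring rules, regret

## 1. Introduction

A platform that orders sellers by their sales invites them to place fake orders. Li, Feng and Chen (henceforth LFC) model this as a game in which a learner repeatedly ranks $N$ agents, and each agent decides how much corruption to buy.

Their main result (LFC, Theorems 4 and 5) concerns Experiment-Then-Commit (ETC). It exhibits a strategy profile that is an $\mathcal O(\log T/T+1/N)$-equilibrium and has regret $\mathcal O(\min\{N\log T,N^3\})$. They also prove a lower bound of $\Omega(N)$.

This leaves three gaps. The upper and lower bounds do not match. The profile is only an approximate equilibrium, and its slack of order $1/N$ per period is the value of a whole rank. Finally, the guarantee covers a single profile, which the learner cannot force the agents to play. LFC show that pure equilibria can fail to exist under ETC, and suggest that a relaxed solution concept may be unavoidable. Our question is therefore: *can a policy that knows nothing about the rewards attain the optimal regret in every exact equilibrium?*

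### 1.1. Overview of Main Results

We answer yes for all $N\ge8$, under LFC's assumptions on rewards and noise. We call the policy Review-Then-Commit (RTC).

| | ETC (LFC) | RTC (this paper) |
|---|---|---|
| Regret | $\mathcal O(\min\{N\log T,N^3\})$ | $\mathcal O(N)$, optimal |
| Gain per period from deviating | $\mathcal O(\log T/T+1/N)$ | $0$ |
| Profiles covered | one | every equilibrium, pure or mixed |
| Total expected corruption budget | $\Theta(NT)$ | $\mathcal O(N\sqrt T)$ |

The argument has three steps.

1. *Step 1: Removing conflicts of interest.* We give a lottery that makes any ranking rule impartial, and that changes the outcome only for pairs of agents who can jointly affect their own positions (Lemma 1). Each agent's utility then splits into three simple terms (Proposition 2).
2. *Step 2: Constraining every equilibrium.* Agents who spend too little are demoted, so all but the lowest-ranked agents want a budget of order $\sqrt T$. Once bought, the budget can carry reviews at no further cost. One bonus period is then enough to make the reviews accurate (Theorem 1).
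3. *Step 3: Performance guarantees.* Equilibria exist (Theorem 2). In each of them, the average agent is committed to a position within $\mathcal O(1/T)$ of the correct one in expectation, which gives the regret bound (Theorem 3).

### 1.2. Further Analysis and Extensions

*Deterministic policies.* LFC restrict the learner to deterministic policies. Theorem 4 meets this restriction, with the same guarantees, for Gaussian, uniform and any other noise whose density has bounded variation.

*The limits of ETC.* Proposition 3 removes the logarithms from both of LFC's bounds for ETC. It also shows that, at fixed $N$, the regret of ETC becomes linear as soon as the equilibrium error tends to zero.

## 2. Literature Review

**Learning from manipulated data.** The model is due to LFC, and theirs is the best guarantee for it that we know. Lykouris et al. (2018) and Golrezaei et al. (2023) treat adversarial corruption, and Feng et al. (2020) treat strategic inflation with exogenous budgets. Their bounds grow with the budget. Kleine Buening et al. (2024) bound regret over all equilibria of a click model in which post-click rewards are observed. Paying for accurate reports with extra rounds of play is an idea of Braverman et al. (2019). In our setting there is no reporting channel, so every message must be bought and passes through noise.

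**Implementation and elicitation.** Using a small-stakes component to pin down cross-reports that decide a large allocation goes back to Abreu and Matsushima (1992). Our bonus uses the quadratic score of Brier (1950) in the competitive form of Kilgour and Gerchak (2004). Scoring a report against a peer's signal follows Miller et al. (2005).

**Impartial ranking.** Impartiality, and the idea of letting third parties decide between two agents, come from de Clippel et al. (2008). Kahng et al. (2018) approximate ranking rules by randomized impartial ones. Cembrano et al. (2023) give a deterministic impartial rule that returns a unanimously reported ranking. Baumann (2018), Bloch and Olckers (2022) and Niemeyer and Preusser (2024) study allocation from peer information. We need exact impartiality with seven reviews per agent, some of them wrong, and with average error $\mathcal O(1/T)$. Lemma 1 is designed for that purpose.

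**Contests.** Over long horizons, ETC is an all-pay contest with unequal prizes. Such contests sort imperfectly in finite markets and nearly perfectly in large ones (Bulow and Levin 2006, Olszewski and Siegel 2016). Proposition 3(ii) is an instance of the first phenomenon.

## 3. Model, RTC, and the Review Game

### 3.1. Problem Setup

Let $\Theta_N=\{0,\frac1{N-1},\dots,1\}$. The qualities $q^1,\dots,q^N$ enumerate $\Theta_N$ in an order unknown to the learner. A ranking is a bijection $\sigma:[N]\to\Theta_N$, with larger positions being better. In period $t$ the learner displays $\sigma_t$ and observes
$$D_t^j=F(q^j,\sigma_t(j))+b_t^j+\epsilon_t^j,\qquad j\in[N].$$
The noise terms are i.i.d., centered and sub-Gaussian with variance proxy $\eta^2$.

The learner first commits to a policy. Agent $j$ then buys a budget $B^j\ge0$ at unit price $c>0$. He chooses inflation amounts $b_t^j\ge0$ with $\sum_tb_t^j\le B^j$, each as a function of his budget, the past rankings, and his own past signals and actions. Agents may randomize independently. Agent $j$'s utility and the learner's regret are
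$$V^j=\mathbb E\Big[\sum_{t=1}^TF(q^j,\sigma_t(j))-cB^j\Big],\qquad 
\mathcal R_T=\mathbb E\sum_{t=1}^T\sum_{j=1}^N\big[F(q^j,q^j)-F(q^j,\sigma_t(j))\big].$$
A profile is an *$\varepsilon$-equilibrium* if no agent can gain more than $\varepsilon T$ by changing his strategy. This is LFC's per-period normalization. The case $\varepsilon=0$ is Nash equilibrium.

REMARK 1. As in LFC's game, equilibrium is defined for a fixed instance, so the agents know the primitives and one another's qualities. RTC uses this knowledge in an essential way. Playing LFC's particular profile does not require knowing which rival has which quality.

### 3.2. Assumptions and the Clairvoyant Benchmark

We use LFC's Assumption 2.

ASSUMPTION 1. *The function $F:[0,1]^2\to[0,\infty)$ is continuously differentiable and supermodular, and its partial derivatives $F_1,F_2$ are positive.*

Fix constants with $0<\ell\le F_1,F_2\le L$ and $F\le\bar F$. Unless stated otherwise, $C$ denotes a constant that depends only on $F,c,\eta$ and may change between occurrences.

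By supermodularity, ranking by quality is optimal (LFC, Proposition 2). The next bound adapts their Proposition 1 to randomized policies.

PROPOSITION 1. **(Lower bound)** *Let $F(q,z)=(1+q)(1+z)$. For every policy there is an order of the qualities such that $\mathcal R_T\ge N/12$ under every strategy profile.*

### 3.3. The Review-Then-Commit Policy

We begin with the aggregation rule. Suppose that a message profile $m$ determines a bijection $\hat\sigma$ from a set $P$ of $n$ agents onto a fixed set of $n$ positions. Call a pair $\{j,k\}\subseteq P$ *settled* at $m$ if no joint change of the messages of $j$ and $k$ changes $\hat\sigma(j)$ or $\hat\sigma(k)$. Otherwise call it *contested*.

The *impartial lottery* gives agent $j$ position $\hat\sigma(k)$ with probability $1/n$ for each contested pair $\{j,k\}$. It gives him $\hat\sigma(j)$ with the remaining probability.

LEMMA 1. **(Impartiality)** *These probabilities are the marginals of a random bijection. The law of each agent's position does not depend on his own message.*

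Now let $N\ge8$, and set
$$M=\lceil T^{1/3}\rceil,\qquad w=T^{1/6},\qquad A=21Mw\le42\sqrt T,\qquad \lambda(y)=\frac1{1+e^{-y}}.$$
The learner draws three independent uniform *coins* from $[0,1)$, at the ends of periods 1, 25 and 27. The third coin generates independent variables $U_t^j\sim\mathrm{Unif}[0,1]$ and $E^j\sim\mathrm{Exp}(1)$, as well as the lotteries of Phases 4 and 5. In periods 1 to 27, except periods 2 and 26, she displays a fixed ranking $\sigma^\circ$.

---

**Algorithm 1** Review-Then-Commit (RTC)

INPUT: A bonus length $K\ge1$.

PHASE 1: (*Assignment*) In period 2, display a uniformly random ranking $\rho$ generated by the first coin. Agent $j$'s *targets* $\mathcal T(j)$ are the seven agents who follow him cyclically in $\rho$.

PHASE 2: (*Review*) For $3\le t\le23$, read agent $j$'s digit as $\lfloor(D_t^j+U_t^j)/w\rfloor$, projected onto $\{0,\dots,M-1\}$. Each consecutive triple $(d,d',d'')$ gives his *review* $m_i^j=d/M+d'/M^2+d''/M^3$ of the next target $i$. Agent $j$ is *demoted* if
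$$I^j:=\mathbb I\Big\{\sum_{t=3}^{24}D_t^j<A+E^j\Big\}=1.$$

PHASE 3: (*Audit*) In period 26, display a uniformly random ranking generated by the second coin. Put $Y^j=\lambda(D_{26}^j)$ and
$$G^j=\frac12Y^j+\frac1{14}\sum_{i\in\mathcal T(j)}(m_i^j-Y^i)^2\in[0,1],\qquad \bar G=\frac1N\sum_kG^k.$$

PHASE 4: (*Bonus*) For $K$ periods starting at period 28, display a random ranking that puts $j$ at position $z$ with probability $\frac1N[1+(\bar G-G^j)(2z-1)]$.

PHASE 5: (*Commitment*) Let $\tilde\sigma$ rank all agents by the median of their seven reviews, breaking ties by index. Form $\hat\sigma$ by moving the demoted agents to the bottom in uniformly random order. Holding the demoted set fixed, apply the impartial lottery to the other agents, with reviews as messages. Display the resulting ranking $\bar\sigma$ for the last $H=T-27-K$ periods.

---

Reviews and demotions are computed after period 27. The policy simply stops at $T$ if the horizon is too short. The matrix in Phase 4 is doubly stochastic, so the Birkhoff–von Neumann theorem writes it as a mixture of rankings.

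### 3.4. The Static Reduction

In the first 27 periods, nothing that an agent observes depends on another agent's actions. Together with Lemma 1, this gives the following decomposition.

PROPOSITION 2. **(Separation of incentives)** *Let $H\ge0$. Up to a term that agent $j$ cannot affect, $-V^j$ equals*
$$\Lambda^j=c\,\mathbb EB^j+H\,\mathbb E[I^jg^j]+K\kappa_j\,\mathbb E[G^j-\bar G].\tag{1}$$
*Here $\kappa_j\in[\ell/6,\bar F]$ is a constant. The variable $g^j$ is a function of $\rho$ and of the other agents' reviews and demotions, and it satisfies*
$$\tfrac{\ell}{2}\,\tilde\sigma(j)\le g^j\le\bar F.\tag{2}$$

The variable $g^j$ is the reward per period that demotion would cost agent $j$. His reviews enter only the last term of (1), so he gains nothing in the commitment phase by understating a rival.

## 4. Game Analysis

Let $Y_0^i=\lambda(D_{26}^i-b_{26}^i)$ be the uninflated audit value, and let $\mu^i=\mathbb EY_0^i$. Every agent's audit position is uniform, and $\mathbb P(|\epsilon_t^i|\le2\eta)\ge3/4$ by Chebyshev's inequality. Hence
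$$\mu^i-\mu^k\ge\gamma(q^i-q^k)\quad\text{whenever }q^i\ge q^k,\qquad \gamma:=\tfrac34\,\ell\min_{|y|\le\bar F+2\eta}\lambda'(y)>0.\tag{3}$$
A single audit tells the learner little about $\mu^i$. It suffices, however, to make $\mu^i$ the ideal review under a quadratic score.

Fix an $\varepsilon$-equilibrium, and let
$$x=\max\{2/T,\ (\varepsilon T/K)^{1/3}\}.$$
Call a review $m_i^j$ *accurate* if $|m_i^j-\mu^i|\le x$.

THEOREM 1. **(Behavior in every equilibrium)** *There is a constant $T_0\ge108$ with the following property. Suppose that*
$$T\ge T_0,\qquad K\le T/4,\qquad \varepsilon T\le K.\tag{4}$$
*Then for some $0<\alpha\le C/\sqrt T$, the set $\mathcal W=\{j:\mathbb E\tilde\sigma(j)<\alpha\}$ satisfies:*

*(i) $|\mathcal W|\le1+2\alpha(N-1)$;*

*(ii) agents outside $\mathcal W$ write at most $CNx$ inaccurate reviews in expectation;*

*(iii) $\sum_{j\notin\mathcal W}\mathbb E[I^j\tilde\sigma(j)]\le CNK/T$.*

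Agents in $\mathcal W$ have little to lose from demotion, and we make no claim about their reviews. By part (i), they are too few to spoil many medians.

Part (iii) is the reason for the exponential threshold in Phase 2. Beyond $A$, a constant amount of extra budget halves the risk of demotion. An agent outside $\mathcal W$ therefore keeps buying until his expected loss from demotion is small.

## 5. Performance Guarantees

### 5.1. Equilibrium Guarantees

THEOREM 2. **(Existence)** *For all $N\ge8$ and $T,K\ge1$, the game induced by RTC has a Nash equilibrium, possibly in mixed strategies.*

### 5.2. Regret Guarantees

The next theorem is our main result.

THEOREM 3. **(Optimal regret in every equilibrium)** *For all $N\ge8$, $T,K\ge1$ and $\varepsilon\ge0$, every $\varepsilon$-equilibrium under RTC satisfies*
$$\mathcal R_T\le CN\Big(K+T\,(\varepsilon T/K)^{1/3}\Big),\qquad \mathbb EB^j\le C\big(\sqrt T+K+\varepsilon T\big)\quad\text{for all }j.$$
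*In particular, with $K=1$, every Nash equilibrium has $\mathcal R_T\le CN$ and $\mathbb EB^j\le C\sqrt T$.*

By Proposition 1, the order $N$ cannot be improved, even by a learner who may choose the equilibrium. No relation between $N$ and $T$ is required.

*Proof sketch.* Three errors separate $\bar\sigma$ from the ranking by quality. Sorting by medians reverses only pairs with nearly equal qualities or bad reviews. Demotions displace agents by at most twice the total height from which the demoted agents fall. The impartial lottery matters mainly when an agent reviews a close rival, which random assignment makes rare. For $K=1$ and $\varepsilon=0$, each error is $\mathcal O(1/T)$ per agent on average.

REMARK 2. With $K=1$, the incentive to review accurately is weak. A learner who expects agents to optimize only up to $\varepsilon>0$ can take $K=\lceil T\varepsilon^{1/4}\rceil$. Every $\varepsilon$-equilibrium then has regret at most $CN(1+T\varepsilon^{1/4})$.

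## 6. Further Analysis and Extensions

### 6.1. A Deterministic Policy

RTC makes no use of the signals in periods 1, 25 and 27. It can therefore draw its randomness from their low-order digits, a standard device. *Deterministic RTC* replaces the coin of period $t\in\{1,25,27\}$ by the fractional part of $T^4D_t^1$. Every ranking is then a function of the public history, as LFC require.

THEOREM 4. **(Deterministic RTC)** *Suppose that the noise has a density of total variation $v<\infty$. Then Theorems 2 and 3 hold for deterministic RTC, with $C$ also depending on $v$.*

### 6.2. Approximate and Exact Equilibria of ETC

ETC rotates through the $N$ cyclic shifts of a ranking for $\tau$ periods, and then commits to the order of the total signals. In LFC's profile, agent $j$ spends $T\bar\pi(q^j)$ during the rotation, where $\bar\pi(q)=c^{-1}\int_0^qF_2(u,u)\,du$.

PROPOSITION 3. *Let $N\ge2$.*

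*(i) For fixed $\tau\ge1$, LFC's profile is a $C(1/T+1/N)$-equilibrium with regret at most $CN$, where $C$ also depends on $\tau$.*

*(ii) Fix $N$ and a strictly supermodular $F$. For any lengths $\tau_T$, any $\varepsilon_T\to0$ and any sequence of $\varepsilon_T$-equilibria under ETC, we have $\liminf_T\mathcal R_T/T>0$.*

Thus a sharper analysis closes the logarithmic gap for ETC. Its bounded regret, however, depends on agents forgoing gains of order $T$ at fixed $N$. RTC removes that dependence.

## 7. Concluding Remarks

With at least eight agents, the optimal regret under strategic corruption is $\Theta(N)$, and a policy that knows only $N$ and $T$ attains it in every Nash equilibrium. We have not optimized the constants, which are large.

Three cases remain open: exact equilibria with $N\le7$, agents who have only noisy knowledge of their rivals, and LFC's cascade model. In the cascade model an agent cares who is ranked above him, so impartiality in his own position is no longer enough.

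## References

Abreu, D., H. Matsushima. 1992. Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica* **60**(5) 993–1008.

Baumann, L. 2018. Self-ratings and peer review. Working paper.

Bloch, F., M. Olckers. 2022. Friend-based ranking. *American Economic Journal: Microeconomics* **14**(2).

Braverman, M., J. Mao, J. Schneider, S. M. Weinberg. 2019. Multi-armed bandit problems with strategic arms. *COLT*, 383–416.

Brier, G. W. 1950. Verification of forecasts expressed in terms of probability. *Monthly Weather Review* **78**(1) 1–3.

Bulow, J., J. Levin. 2006. Matching and price competition. *American Economic Review* **96**(3) 652–668.

Cembrano, J., F. Fischer, M. Klimm. 2023. Impartial rank aggregation. arXiv:2310.13141.

de Clippel, G., H. Moulin, N. Tideman. 2008. Impartial division of a dollar. *Journal of Economic Theory* **139**(1) 176–191.

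Feng, Z., D. Parkes, H. Xu. 2020. The intrinsic robustness of stochastic bandits to strategic manipulation. *ICML*, 3092–3101.

Glicksberg, I. L. 1952. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS* **3**(1) 170–174.

Golrezaei, N., V. Manshadi, J. Schneider, S. Sekar. 2023. Learning product rankings robust to fake users. *Operations Research* **71**(4) 1171–1196.

Kahng, A., Y. Kotturi, C. Kulkarni, D. Kurokawa, A. D. Procaccia. 2018. Ranking wily people who rank each other. *AAAI*.

Kilgour, D. M., Y. Gerchak. 2004. Elicitation of probabilities using competitive scoring rules. *Decision Analysis* **1**(2) 108–113.

Kleine Buening, T., A. Saha, C. Dimitrakakis, H. Xu. 2024. Bandits meet mechanism design to combat clickbait in online recommendation. *ICLR*.

Li, Q., Y. Feng, H. Chen. Learning to rank under strategic corruption: A nonatomic approach. Manuscript.

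Lykouris, T., V. Mirrokni, R. Paes Leme. 2018. Stochastic bandits robust to adversarial corruptions. *STOC*, 114–122.

Miller, N., P. Resnick, R. Zeckhauser. 2005. Eliciting informative feedback: The peer-prediction method. *Management Science* **51**(9) 1359–1373.

Niemeyer, A., J. Preusser. 2024. Optimal allocation with peer information. arXiv:2410.08954.

Olszewski, W., R. Siegel. 2016. Large contests. *Econometrica* **84**(2) 835–854.

# Appendix

In Appendices A–C, we compare a strategy with a deviation using the same noise, the same coins, and the same private randomization by the other agents. These proofs remain valid if agent 1 sees each coin as soon as it is drawn. Appendix D uses this fact.

## A. Preliminary Analysis

**Proof of Proposition 1.** Order the qualities uniformly at random. The first ranking is independent of this order, so the expected loss in period 1 is
$$\sum_j(q^j)^2-\frac N4=\frac{N(N+1)}{12(N-1)}\ge\frac N{12}.$$
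Some order attains at least this average. Losses in later periods are nonnegative. ∎

**Proof of Lemma 1.** Label position $\hat\sigma(k)$ by $k$. The matrix of probabilities is then nonnegative and symmetric with unit row sums. It is thus doubly stochastic, and hence a mixture of bijections.

Let $e_z$ be the point mass at $z$, and let $u$ be the uniform law on the $n$ positions. The law of agent $j$'s position is
$$u+\frac1n\sum_{k:\ \{j,k\}\text{ settled}}\big(e_{\hat\sigma(j)}-e_{\hat\sigma(k)}\big).$$
Whether $\{j,k\}$ is settled depends only on the messages of agents other than $j$ and $k$. If it is settled, those messages also determine $\hat\sigma(j)$ and $\hat\sigma(k)$. So no term depends on $j$'s message. ∎

**Proof of Proposition 2.** The first 27 rankings do not depend on any action. A change in agent $j$'s strategy therefore leaves the other agents' reviews, demotions and audit values unchanged.

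In a bonus period, his conditional expected reward is $\frac1N\sum_zF(q^j,z)-\kappa_j(G^j-\bar G)$, where
$$\kappa_j=\frac1N\sum_{z\in\Theta_N}(2z-1)F(q^j,z)\le\bar F.$$
For $z$ uniform on $\Theta_N$, we have $\kappa_j=2\,\mathrm{Cov}(z,F(q^j,z))\ge2\ell\,\mathrm{Var}(z)\ge\ell/6$.

Next fix $\rho$ and the other agents' reviews and demotions. Let $h$ be the number of other demoted agents, and number the positions $0,\dots,N-1$. If $j$ is demoted, his committed position is uniform on $\{0,\dots,h\}$. If he is not, its law does not depend on his reviews, by Lemma 1. Let $g^j\le\bar F$ be his expected reward under the second law minus that under the first. This gives (1).

To prove (2), fix any reviews by $j$, and let $r$ be the number of undemoted agents below him in $\tilde\sigma$. Suppose that he is not demoted, and let $n\ge r+1$ be the number of undemoted agents. His position is at least $h$, and its mean is at least
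$$h+r-\frac1n\sum_{d=1}^rd\ \ge\ h+\frac r2 .$$
If he is demoted, his position is at most $h$ and has mean $h/2$. Since $F_2\ge\ell$,
$$g^j\ge\frac{\ell\,(h+r)}{2(N-1)}\ge\frac\ell2\,\tilde\sigma(j).\qquad∎$$

## B. Equilibrium Behavior (Theorem 1)

Write $\delta=\varepsilon T$. By (4), $\delta\le K$ and $H\ge T/2$.

*Step 1: The risk of demotion.* Let $\xi^j=\sum_{t=3}^{24}[F(q^j,\sigma^\circ(j))+\epsilon_t^j]$ and
$$p_j(B)=\mathbb P(B+\xi^j<A+E^j)=\mathbb E\min\{1,e^{A-B-\xi^j}\}.$$
Sub-Gaussianity and $F\ge0$ give $\mathbb Ee^{-\xi^j}\le C_1:=e^{11\eta^2}$. Jensen's inequality gives $\mathbb E\min\{1,e^{-\xi^j}\}\ge c_1:=e^{-22\bar F-5\eta}$. Hence
$$c_1\min\{1,e^{A-B}\}\le p_j(B)\le C_1e^{A-B}.\tag{5}$$

Let $W_j=H\,\mathbb Eg^j$. Since inflation cannot exceed the budget, $I^j\ge\mathbb I\{B^j+\xi^j<A+E^j\}$. The variables $B^j,\xi^j,E^j,g^j$ are mutually independent. Therefore
$$H\,\mathbb E[I^jg^j]\ge W_j\,\mathbb Ep_j(B^j),\tag{6}$$
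with equality if $j$ always spends his whole budget in periods 3–24.

Set $a=\log(4C_1/c_1)$ and $\alpha=16c(A+a)/(c_1\ell T)\le C/\sqrt T$. For $j\notin\mathcal W$, (2) gives
$$W_j\ge\ell T\alpha/4=4c(A+a)/c_1.$$
Let $B^+=\max\{B,A\}+a$. By (5), $p_j(B^+)\le p_j(B)/4$. If $B<A$, then $p_j(B)\ge c_1$, so $cB^+\le W_jp_j(B)/4$. If $B\ge A$, then $cB^+=cB+ca$. In both cases, for $j\notin\mathcal W$,
$$cB^++W_jp_j(B^+)\le cB+ca\,\mathbb I\{B\ge A\}+\tfrac12W_jp_j(B).\tag{7}$$

*Step 2: Part (i).* The agents in $\mathcal W$ occupy distinct positions under $\tilde\sigma$. Thus
$$\frac1{N-1}\binom{|\mathcal W|}2\le\sum_{j\in\mathcal W}\mathbb E\tilde\sigma(j)\le\alpha|\mathcal W|,$$
which proves (i).

*Step 3: The audit is nearly uninflated.* The value $Y^j$ enters $G^j$ with slope $1/2$. It enters $G^k$ for each of his seven reviewers $k$ with slope at most $1/7$ in absolute value. Therefore
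$$\frac{\partial(G^j-\bar G)}{\partial Y^j}\ge\frac12\Big(1-\frac1N\Big)-\frac1N\ge\frac14.\tag{8}$$
Any agent can set $b_{26}^j=0$ and keep his budget and earlier actions. By (1) and (8), this gains at least $K\kappa_j\mathbb E[Y^j-Y_0^j]/4$. Hence
$$0\le\mathbb E[Y^j-Y_0^j]\le C\delta/K\qquad\text{for all }j.\tag{9}$$

*Step 4: Honest play.* Let $\nu^i$ be a nearest point to $\mu^i$ in the grid $\{0,M^{-3},\dots,1-M^{-3}\}$ of possible reviews. Then $|\nu^i-\mu^i|\le1/T$.

*Honest play* with a budget of at least $A$ is the following plan. For each digit $d$ of each $\nu^i$, $i\in\mathcal T(j)$, inflate by $(d+\frac12)w$ in the corresponding period. This costs at most $21Mw=A$. Spend the remainder in period 24, and nothing elsewhere.

A digit is read correctly if $|\epsilon_t^j|<w/2-\bar F-1$. Since $w=T^{1/6}$ and the noise is sub-Gaussian, we can choose $T_0$ so that all 21 digits are correct with probability at least $1-T^{-3}$.

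Let $\bar m_i^j$ be the reviews under honest play. Let $\Delta_j$ be the equilibrium value of $\mathbb E[G^j-\bar G]$ minus its value when $j$ deviates to honest play. Neither depends on the size of the honest budget. By (8), replacing $Y^j$ with $Y_0^j$ can only lower $G^j-\bar G$. Hence
$$\Delta_j\ge\frac{1-1/N}{14}\,\mathbb E\sum_{i\in\mathcal T(j)}\big[(m_i^j-Y^i)^2-(\bar m_i^j-Y^i)^2\big].$$
With indices suppressed, each summand equals
$$(m-\mu)^2-(\bar m-\mu)^2-2(m-\bar m)(Y_0-\mu)-2(m-\bar m)(Y-Y_0).$$
The value $Y_0^i$ depends only on the second coin and on $\epsilon_{26}^i$. It is therefore independent of $(\rho,m^j,\bar m^j)$, and the third term has mean zero. The fourth term is at least $-2(Y-Y_0)$. Define
$$X^j=\sum_{i\in\mathcal T(j)}\big[(m_i^j-\mu^i)^2-(\nu^i-\mu^i)^2\big],\qquad 
r_j=7T^{-3}+2\,\mathbb E\sum_{i\in\mathcal T(j)}(Y^i-Y_0^i).$$
Every agent is a target seven times, so (9) yields
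$$\Delta_j\ge\frac{1-1/N}{14}\big(\mathbb EX^j-r_j\big),\qquad \sum_jr_j\le CN\big(T^{-3}+\delta/K\big).\tag{10}$$
Each summand of $X^j$ is nonnegative, by the choice of $\nu^i$. Since $x\ge2/T$, an inaccurate review contributes at least $\frac34x^2$.

*Step 5: Part (ii).* Let $j\notin\mathcal W$ deviate as follows. He draws $B^j$ as before, replaces it by $(B^j)^+$ if $B^j<A$, and plays honestly. By (6) and (7), the sum of the first two terms of (1) does not increase. Thus $K\kappa_j\Delta_j\le\delta$. By (10),
$$\sum_{j\notin\mathcal W}\mathbb EX^j\le CN\big(T^{-3}+\delta/K\big)\le CNx^3.$$
Dividing by $\frac34x^2$ proves (ii).

*Step 6: Part (iii).* Now let $j\notin\mathcal W$ always replace $B^j$ by $(B^j)^+$ and play honestly. By (6) and (7), the first two terms of (1) then sum to at most $c\,\mathbb EB^j+ca+\frac12H\,\mathbb E[I^jg^j]$, where the expectations refer to equilibrium play. The equilibrium condition and (10) give
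$$\tfrac12H\,\mathbb E[I^jg^j]\le\delta+ca-K\kappa_j\Delta_j\le\delta+ca+K\bar Fr_j.$$
Summing over $j\notin\mathcal W$ and using $\delta\le K$ bounds the total by $CNK$. Part (iii) follows from (2) and $H\ge T/2$. ∎

## C. Regret Analysis (Theorem 3)

*Step 1: Budgets and trivial cases.* If $H\ge0$, compare agent $j$'s strategy with honest play at budget $A+\log T$. By (1), (2) and (5),
$$c\,\mathbb EB^j\le c(A+\log T)+C_1\bar F+2K\bar F+\varepsilon T.$$
If $H<0$, comparison with a zero budget gives $c\,\mathbb EB^j\le\bar F(27+K)+\varepsilon T$. This proves the budget bound.

A ranking $\sigma$ loses at most $L\|\sigma-q\|\le LN$ per period, where $\|\sigma-q\|=\sum_j|\sigma(j)-q^j|$. If (4) fails, the regret bound follows from $\mathcal R_T\le LNT$. So assume (4). We have
$$\mathcal R_T\le LN(27+K)+LT\,\mathbb E\|\bar\sigma-q\|.$$
It suffices to prove that
$$\mathbb E\|\bar\sigma-q\|\le CN(x+K/T).\tag{11}$$

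*Step 2: Few agents are badly reviewed.* Let $\mathcal B$ be the set of agents who receive at least two inaccurate reviews. Such an agent either receives an inaccurate review from outside $\mathcal W$ or has two reviewers in $\mathcal W$.

The set $\mathcal W$ is deterministic, and each pair of positions in $\rho$ holds a uniformly random pair of agents. The expected number of agents with two reviewers in $\mathcal W$ is therefore at most
$$N\binom72\frac{|\mathcal W|(|\mathcal W|-1)}{N(N-1)}.$$
This is zero if $|\mathcal W|\le1$. Otherwise $|\mathcal W|\le2(|\mathcal W|-1)$, and Theorem 1(i) bounds it by $168\alpha^2N\le CN/T$. With Theorem 1(ii), we obtain
$$\mathbb E|\mathcal B|\le CNx.\tag{12}$$

Call distinct agents $i,j$ *close* if $|\mu^i-\mu^j|\le2x$. By (3), each agent is close to at most $d:=4x(N-1)/\gamma$ others. Call an ordered pair of distinct agents *fragile* if they are close or if one of them is in $\mathcal B$.

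An agent $i\notin\mathcal B$ keeps at least four accurate reviews when any two agents change theirs. His median then stays within $x$ of $\mu^i$. This proves the following property.

(∗) *The medians order every nonfragile pair by quality, and they continue to do so after any two agents change their reviews.*

*Step 3: The sorting error.* By (∗), $(N-1)\|\tilde\sigma-q\|$ is at most the number of fragile pairs. That number is at most $Nd+2(N-1)|\mathcal B|$. By (12),
$$\mathbb E\|\tilde\sigma-q\|\le CNx.\tag{13}$$

*Step 4: The demotion error.* In passing from $\tilde\sigma$ to $\hat\sigma$, only demoted agents move down. Total upward and downward movements are equal, so
$$\|\hat\sigma-\tilde\sigma\|\le2\sum_jI^j\tilde\sigma(j).$$
Theorem 1(iii) controls the agents outside $\mathcal W$. For $j\in\mathcal W$ we claim that
$$\mathbb E\tilde\sigma(j)\le\mathbb E|\tilde\sigma(j)-q^j|+q^j\,\mathbb I\{q^j\le2\alpha\}.$$
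If $q^j\le2\alpha$, this is the triangle inequality. If $q^j>2\alpha$, then $\mathbb E|\tilde\sigma(j)-q^j|>\alpha>\mathbb E\tilde\sigma(j)$.

At most $2\alpha(N-1)$ qualities lie in $(0,2\alpha]$, so they sum to at most $4\alpha^2N\le CN/T$. Together with (13), this gives
$$\mathbb E\|\hat\sigma-\tilde\sigma\|\le CN(x+K/T).\tag{14}$$

*Step 5: The lottery error.* Let $P$ be the set of undemoted agents, and let $n=|P|$. There is no error if $n=0$. Otherwise, each contested pair contributes at most $2/n$ to the conditional expectation of $\|\bar\sigma-\hat\sigma\|$.

Suppose that changing the reviews of $j,k\in P$ changes $\hat\sigma(j)$. Then the order of $j$ and some $i\in P$ is reversed, so $(i,j)$ is fragile by (∗). Moreover, the median of $i$ or of $j$ has changed. Since nobody reviews himself, one of the following holds:

(a) $j$ reviews $i$;

(b) $k$ reviews $i$ or $j$.

Let $Q$ be the number of fragile pairs $(i,j)$ with $i\in\mathcal T(j)$. Case (a) accounts for at most $nQ$ ordered pairs $(j,k)$. The set $P$ contains at most $n(d+2|\mathcal B|)$ fragile pairs, and each allows at most 14 choices of $k$ in case (b). Every contested pair arises in one of these ways, in at least one of its two orders. Therefore
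$$\mathbb E\|\bar\sigma-\hat\sigma\|\le2\,\mathbb EQ+28\big(d+2\,\mathbb E|\mathcal B|\big).$$
Closeness is deterministic, and each of $j$'s seven targets is uniform among the other agents. Thus
$$\mathbb EQ\le\frac{7Nd}{N-1}+14\,\mathbb E|\mathcal B|.$$
By (12), $\mathbb E\|\bar\sigma-\hat\sigma\|\le CNx$. Adding (13) and (14) proves (11). ∎

## D. Existence and Derandomization (Theorems 2 and 4)

We use the following consequence of the fixed point theorem of Glicksberg (1952). Consider finitely many players whose strategy sets are nonempty compact convex subsets of locally convex Hausdorff spaces. If payoffs are jointly continuous and affine in each player's own strategy, then a Nash equilibrium exists.

**Proof of Theorem 2.** A budget above $\bar B=\bar FT/c$ is worse than a zero budget, so we may require $B^j\le\bar B$. Inflation after period 26 affects no ranking.

Let $\iota_2=(\epsilon_2^j,\rho)$, and let $\iota_t=\epsilon_t^j$ for other $t$. Agent $j$'s *record* is $(B^j,b_1^j,\iota_1,\dots,b_{26}^j,\iota_{26})$, truncated at $T$ if necessary. His information when choosing $b_t^j$ is equivalent to the preceding coordinates.

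Let $\mathcal K_j$ be the set of laws of records that satisfy the budget constraints, and in which each $\iota_t$ has its prescribed law and is independent of all preceding coordinates. Every strategy induces such a law. Conversely, disintegrating such a law gives a strategy that induces it.

The independence conditions say that
$$\mathbb E[f(\text{preceding coordinates})\,h(\iota_t)]=\mathbb E[f]\int h\,d\,\mathrm{Law}(\iota_t)$$
for all bounded continuous $f$ and $h$. Since the law of $\iota_t$ is fixed, these conditions are linear and weakly closed. The set $\mathcal K_j$ is also tight. It is therefore convex and weakly compact.

Given $\rho$, the records are independent. For a profile $(P_k)_k$ of laws,
$$V^j=\frac1{N!}\sum_\rho\int u_\rho^j\ d\bigotimes_kP_k(\cdot\mid\rho)\ -\ c\int B^j\,dP_j.\tag{15}$$
Here $u_\rho^j$ is agent $j$'s expected total reward given $\rho$ and the sums $y_t^k=b_t^k+\epsilon_t^k$.

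Reviews and demotions take finitely many values. Because of $U_t^k$ and $E^k$, their probabilities are continuous in $y$. The bonus reward is continuous in the audit values. Hence $u_\rho^j$ is bounded and continuous.

The map $P_k\mapsto P_k(\cdot\mid\rho)$ is affine and continuous, since $\rho$ has a fixed uniform law on a finite set. Thus (15) is jointly continuous and affine in $P_j$, and an equilibrium exists. ∎

**Proof of Theorem 4.** Let $\varphi$ be the noise density, and let $\theta=T^{-4}$.

*Step 1: The coins are nearly uniform.* Condition on the past and on agent 1's inflation in a coin period. His signal is then $y+\epsilon$ for a fixed $y$. The coin has density
$$u\mapsto\theta\sum_{k\in\mathbb Z}\varphi\big(\theta(k+u)-y\big),\qquad u\in[0,1).$$
This is a Riemann sum of mesh $\theta$ for $\int\varphi=1$, so it differs from 1 by at most $\theta v$.

*Step 2: Regret and budgets.* Let $\Gamma'$ be the game under deterministic RTC. Let $\Gamma$ be the game under randomized RTC in which agent 1 sees each coin when it is drawn. The other agents have the same strategy sets in both games. Agent 1's strategies can be translated in both directions.

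- *From $\Gamma'$ to $\Gamma$.* In each coin period he discards his signal. He replaces it with a draw from the conditional law that the signal has in $\Gamma'$, given his inflation and the observed coin.
- *From $\Gamma$ to $\Gamma'$.* In each coin period he computes the coin from his signal. He then follows his strategy using that coin and an independently simulated signal.

Signals in coin periods have no other role. By Step 1, a translated profile can be coupled with the original so that all budgets agree, and all rankings agree with probability at least $1-3\theta v$. Utilities therefore differ by at most $3\theta v\bar FT$, and regrets by at most $3\theta v\bar FNT$.

Translate an $\varepsilon$-equilibrium of $\Gamma'$ to $\Gamma$, and translate any deviation back. This shows that the translated profile is an $(\varepsilon+6\bar FvT^{-4})$-equilibrium of $\Gamma$. Theorem 3 applies to $\Gamma$, as noted at the start of the appendix. The extra error adds at most $CNT(T^{-3}/K)^{1/3}\le CN$ to the regret bound, and at most $C$ to the budget bound.

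*Step 3: Existence.* Keep $\mathcal K_j$ for $j\ne1$, and read $P_j(\cdot\mid\rho)$ as the law of $j$'s record when he is shown $\rho$. For agent 1, use the record $(B^1,b_1^1,\epsilon_1^1,\dots,b_{27}^1,\epsilon_{27}^1)$, which determines all three coins. Its set of admissible laws is convex and compact as before.

Formula (15) now holds with $P_1$ in place of $P_1(\cdot\mid\rho)$, and with $u_\rho^j$ multiplied by $N!$ times the indicator that the first coin selects $\rho$. This integrand is a bounded Borel function of $y$, though it need not be continuous.

Let $\bar\varphi(s)$ be $\varphi(s)$ plus the variation of $\varphi$ on $[s-\bar B,s]$. Then $\varphi(s-b)\le\bar\varphi(s)$ for $0\le b\le\bar B$, and $\int\bar\varphi\le1+\bar Bv$. Each $y_t^k$ has conditional density at most $\bar\varphi$ given agent $k$'s earlier sums. So under every profile, the vector $y$ has density at most the integrable function $\prod_{k,t}\bar\varphi(y_t^k)$.

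Approximate the integrand by bounded continuous functions in $L^1$ of this finite measure. The corresponding payoffs are continuous and converge uniformly over profiles. Hence $V^j$ is continuous, and Glicksberg's theorem applies again. ∎

## E. Analysis of ETC (Proposition 3)

**Part (i).** An agent's committed position is nondecreasing in his total inflation during the rotation. It therefore suffices to consider deviations that spend the whole budget there.

Let agent $j$ spend $T\bar\pi(y)$ with $y\in[0,1]$, while the others follow the profile. For $k\ne j$, put
$$Z_k=2\tau\bar F+\Big|\sum_{t\le\tau}\epsilon_t^j\Big|+\Big|\sum_{t\le\tau}\epsilon_t^k\Big|.$$
These variables have the law of a single variable $Z$ with $\mathbb EZ\le C$. We have $\bar\pi'\ge\ell/c$. So whenever $|y-q^k|>cZ_k/(\ell T)$, agent $j$ is ranked above $k$ exactly when $y>q^k$. The expected number of exceptions is at most
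$$\mathbb E\,\#\Big\{k\ne j:|y-q^k|\le\frac{cZ}{\ell T}\Big\}\le\mathbb I\{y\ne q^j\}+\frac{2c(N-1)\,\mathbb EZ}{\ell T}.$$
The fraction of opponents with $q^k<y$ equals $y$ if $y=q^j$, and is always within $1/(N-1)$ of $y$. Thus the committed position satisfies
$$\mathbb E|\bar\sigma(j)-y|\le\frac CT+\frac{2\,\mathbb I\{y\ne q^j\}}{N-1}.$$
Taking $y=q^j$ gives $\mathcal R_T\le LN\tau+CN$.

For general $y$, agent $j$'s utility per period is within $C(1/T+1/N)$ of $F(q^j,y)-c\bar\pi(y)$. This function has derivative $F_2(q^j,y)-F_2(y,y)$, so by supermodularity it is maximized at $y=q^j$, as in LFC's Theorem 3. A budget above $T\bar\pi(1)$ yields at most $F(q^j,1)-c\bar\pi(1)$ per period. This proves (i).

**Part (ii).** Suppose that $\mathcal R_T=o(T)$ along a subsequence. By strict supermodularity, every incorrect ranking loses at least a fixed positive amount. At least $\lfloor\tau_T/2\rfloor$ rotation periods are incorrect. Hence $\tau_T=o(T)$, and the committed ranking is correct with probability tending to one. In particular, all uninflated signal totals are $o(T)$ in probability.

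Let $i$ and $j$ be the agents of lowest and second-lowest quality. Agent $i$ earns $TF(0,0)+o(T)$, and he can secure $TF(0,0)$ with no budget. So $\mathbb EB^i=o(T)$.

For any fixed $y>0$, agent $j$ can therefore spend $yT$ and outrank $i$ with probability tending to one. This secures his equilibrium reward up to $o(T)$. Thus $\mathbb EB^j\le yT+o(T)$ for every $y>0$, which means that $\mathbb EB^j=o(T)$.

Agent $i$ can now spend $yT$ and outrank $j$ with probability tending to one. His gain is at least
$$\Big(\frac{\ell}{N-1}-cy-o(1)\Big)T.$$
For small $y$ and large $T$, this exceeds $\varepsilon_TT$, a contradiction. ∎
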